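# Estimation of the Whole Law and of the Density Gradient From Contaminated Totally Positive Observations With Vanishing Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a stationary, totally positive (MTP₂) process of finite variance, observed with additive i.i.d. noise whose characteristic function is known and has no zeros. We prove that a deconvolution kernel estimate of slowly growing dimension recovers the law of the whole process, in the quadratic version of Ornstein's distance, if and only if the covariances tend to zero. No rate of decay is needed. The same condition is necessary and sufficient for the process to be isomorphic to an i.i.d. sequence. If, in addition, the logarithms of the joint densities have uniformly Lipschitz gradients, these gradients are estimated consistently, in mean square per coordinate, in all dimensions at once.

**Keywords:** deconvolution, gradient, total positivity, long memory, Bernoulli process

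**AMS Subject classification:** 62G05, 60E15, 37A35

## 1. Introduction

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary real process with covariances $c_j=\operatorname{cov}(X_0,X_j)$. We observe

$$Y_i=X_i+\epsilon_i,\qquad i=1,\dots,n,$$

where the errors are i.i.d. and independent of the process. We want to estimate the law of $(X_1,\dots,X_p)$, and the gradient of its log-density, for all $p$ simultaneously.

For fixed $p$, density deconvolution was studied by Masry (1991) under mixing and by Masry (2003) under association. Djeddour and Meddahi (2014) considered the gradient of the density of an associated process with $\sum_j j^{\delta}c_j<\infty$ for some $\delta>1+2/p$. Their motivation is that, under positive dependence, the covariances alone should govern the problem. For the marginal density, see also Comte, Dedecker and Taupin (2008), and Kulik (2008) for linear processes with long memory.

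Consistency for each fixed $p$ does not make the fitted model accurate over long horizons. Ornstein and Weiss (1990) showed, for finite-valued data without noise, that the natural class for this stronger goal is that of *Bernoulli* processes. These are the processes whose shift is isomorphic to that of an i.i.d. sequence. Under association the covariances determine ergodicity (Newman, 1984), but $c_j\to0$ does not imply the Bernoulli property (Section 4.3). We work under the classical sufficient condition for association.

**Definition 1** A random vector $(X_1,\dots,X_p)$ is *totally positive* (MTP₂) if, for all nondecreasing finite-valued maps $Q_1,\dots,Q_p$, the probability function $\pi$ of $(Q_i(X_i))_i$ satisfies

$$\pi(x\vee y)\,\pi(x\wedge y)\ge\pi(x)\,\pi(y).$$

A process is MTP₂ if all its finite subvectors are.

The condition holds whenever a density satisfies the same inequality (Karlin & Rinott, 1980). It is preserved by nondecreasing transformations of the coordinates. Hütter, Mao, Rigollet and Robeva (2020) use it as a nonparametric constraint in dimension two.

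**Example 2** A nondegenerate Gaussian vector is MTP₂ when its inverse covariance matrix has nonpositive off-diagonal entries. Markov chains with a totally positive transition density are MTP₂. So are limits of ferromagnetic Ising measures of arbitrary range.

We show that a stationary MTP₂ process of finite variance is Bernoulli if and only if $c_j\to0$. This is also exactly the condition under which the kernel estimate recovers its whole law, for known noise with a nonvanishing characteristic function. The Bernoulli property is known for particular models, such as the free and wired random-cluster measures (Häggström, Jonasson & Lyons, 2002), where the proofs use extreme boundary conditions. Here there is no model, and the covariances may decay arbitrarily slowly.

The main step is Theorem 11, whose constants do not depend on the dimension. It says that a bounded MTP₂ vector with few large covariances in each row is close to a monotone nonlinear moving average. Its neighbourhoods are read from the covariance matrix.

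We borrow several ideas. The sequential encoding of monotone measures was used by Graham and Grimmett (2006) and by Duminil-Copin, Raoufi and Tassion (2019). Conditioning on sparse random observations appears in Montanari (2008). Lemma 7 adapts the transport proof of the four functions theorem of Gozlan, Roberto, Samson and Tetali (2021). Lemma 8 adapts an argument of Razborov (1992) from circuit complexity.

## 2. Notations and Assumptions

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell^1$ norm, and $\bar x$ for the average of the coordinates of $x$. For laws $\mu,\nu$ on $\mathbb R^p$, put

$$d(\mu,\nu)^2=\inf\{p^{-1}E\|Z-Z'\|^2:\ Z\sim\mu,\ Z'\sim\nu\}.$$

Let $P$ be the law of the process and $P_p$ that of $(X_1,\dots,X_p)$. For stationary laws, put

$$\bar d(P,P')=\sup_{p\ge1}d(P_p,P'_p).$$

This is the quadratic version of Ornstein's distance (Gray, Neuhoff & Shields, 1975).

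Let $K$ be a symmetric density of finite variance whose characteristic function $\phi_K$ has compact support. Let $\phi_\epsilon$ be the characteristic function of the noise. For a bandwidth $h$, a block length $L$ and $N=\lfloor n/L\rfloor$, set

$$W_h(x)=\frac1{2\pi}\int e^{-itx}\frac{\phi_K(ht)}{\phi_\epsilon(t)}\,dt,\qquad 
\hat f_n(x)=\frac1N\sum_{b=0}^{N-1}\prod_{i=1}^LW_h(x_i-Y_{bL+i}).\tag{1}$$

*An auxiliary sampling scheme.* The following construction is used only in the proofs. Wherever it appears, $n$ and $N$ denote arbitrary integers.

Let $X\in[1/4,3/4]^p$ be MTP₂, with $c_{ij}=\operatorname{cov}(X_i,X_j)$. Let $J=(J_l)_{l\ge1}$ be i.i.d. uniform on $\{1,\dots,p\}$ and independent of $X$. Given $(X,J)$, let the $\omega_l$ be independent bits with means $X_{J_l}$. Write $E_J$ for expectation given $J$. For $w\in\{0,1\}^n$, define

$$\pi(w)=\Pr(\omega_{\le n}=w\mid J),\qquad m(w)=E_J[X\mid\omega_{\le n}=w].$$

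These depend on $J$ only through $J_1,\dots,J_n$. Put

$$M(n)=m(\omega_{\le n}),\qquad v(t)=p^{-1}E\|M(\lfloor tp\rfloor)-EX\|^2 .$$

The function $v$ is nondecreasing and at most $1/16$.

By Lemma 6 ii) below, $M(n)\to X$. We may therefore generate the scheme from $J$ and independent uniform variables $U_l$ on $[0,1]$, by

$$\omega_l=1\{U_l<m_{J_l}(\omega_{<l})\},\qquad X=M(\infty)=\lim_nM(n).\tag{2}$$

Then $M(n)=E[X\mid\mathcal F_n]$, where $\mathcal F_n=\sigma(J,U_1,\dots,U_n)$.

An *$n$-family* is a finite collection $(\omega^a,M^a,X^a)_a$ of copies of (2) with the same $J$. The copies use independent *private* uniforms at times $l\le n$, and the same *shared* uniforms at times $l>n$.

A nonconstant nondecreasing Boolean function $f$ of variables $(x_a)_a$ is an expression in $\vee$ and $\wedge$, so it extends to real arguments. Applying it coordinatewise to the copies defines $\omega^f$ and $M^f(l)$. Thresholding commutes with $\vee$ and $\wedge$, and hence

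$$\omega^f_{l+1}=1\{U_{l+1}<M^f_{J_{l+1}}(l)\},\qquad l\ge n.\tag{3}$$

### 2.2 Assumptions

(A1) The process $(X_i)$ is strictly stationary and MTP₂, and $EX_0^2<\infty$.

(A2) The function $\phi_\epsilon$ is known and has no real zeros.

(A3) $L=L_n\to\infty$, $h=h_n\to0$, and $L\log(L+\|W_h\|_{L^2})=o(\log n)$.

(A4) Each $P_p$ has a positive $C^1$ density $f_p$, and $\nabla f_p/f_p$ is $\Lambda$-Lipschitz, with $\Lambda$ independent of $p$.

Under (A2), condition (A3) holds for all sufficiently slow sequences, chosen without knowledge of $P$. For ordinary smooth noise it suffices that $L\log(L/h)=o(\log n)$. Assumption (A4) is used only for the gradient.

## 3. Some Auxiliary Lemmas

**Lemma 3** *i) An MTP₂ vector is associated. If it takes values in a compact cube, it remains associated when its law is reweighted by a product of positive continuous functions of single coordinates.*

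*ii) If $(Z,Z')$ is associated and square integrable, and $\varphi,\psi$ are 1-Lipschitz, then $|\operatorname{cov}(\varphi(Z),\psi(Z'))|\le\operatorname{cov}(Z,Z')$.*

*Proof.* On a finite grid, reweighting preserves the inequality of Definition 1, and i) is the theorem of Fortuin, Kasteleyn and Ginibre (1971). Association passes to weak limits, which gives i) in general. Part ii) is the usual covariance inequality (Newman, 1984; Birkel, 1988). □

The next lemma is the junta estimate of Friedgut (1998), with the discretization of Bourgain et al. (1992).

**Lemma 4** *Let $F:[0,1]^N\to[0,1]$ be nonincreasing, let $U$ be uniform on the cube, and put $I_l=E[F(U)|_{U_l=0}-F(U)|_{U_l=1}]$. If $I_l\le\sigma$ for all $l\notin A$, then for every integer $r\ge1$,*

$$E(F-E[F\mid U_l,\ l\in A])^2\le(1/r+3^r\sqrt\sigma)\sum_lI_l .$$

*Proof.* Expand $F$ in Walsh functions of the binary digits of the $U_l$. Let $F_{lb}$ be the sum of the terms containing digit $b$ of $U_l$. It is half the change of $F$ when that digit is flipped. Thus $|F_{lb}|\le1$, and monotonicity gives $E|F_{lb}|\le2^{-b}I_l$.

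The terms of degree greater than $r$ have squared norm at most $r^{-1}\sum_{l,b}EF_{lb}^2\le r^{-1}\sum_lI_l$. By hypercontractivity (O'Donnell, 2014, Chapter 9), the terms of $F_{lb}$ of degree at most $r$ have squared norm at most

$$3^r(E|F_{lb}|^{4/3})^{3/2}\le3^r(E|F_{lb}|)^{3/2}.$$

Sum this bound over $b$ and over $l\notin A$. □

We also need a transport inequality in the manner of Marton (1996).

**Lemma 5** *Let $Z$ be a finite sequence of bits such that $g_l=\Pr(Z_l=1\mid Z_{<l})$ lies in $[1/4,3/4]$ and is nondecreasing in $Z_{<l}$. Let $F_i$ be finitely many centred nondecreasing functions of $Z$. If the random variable $\zeta$ takes at most $2^B$ values, then*

$$\sum_iE\big|E[F_i\mid\zeta]\big|\le\Big(2B\,E\big(\textstyle\sum_iF_i\big)^2\Big)^{1/2}.$$

*Proof.* The martingale expansion is $F_i=\sum_l(Z_l-g_l)D_{il}$, where

$$D_{il}=E[F_i\mid Z_{<l},Z_l=1]-E[F_i\mid Z_{<l},Z_l=0].$$

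Generating the later bits with common uniforms shows that $D_{il}\ge0$. Put $D_l=\sum_iD_{il}$ and $g_l'=\Pr(Z_l=1\mid Z_{<l},\zeta)$. The left side of the claim is at most $\sum_lE[|g'_l-g_l|D_l]$.

Pinsker's inequality and the chain rule for mutual information give $\sum_lE(g'_l-g_l)^2\le\frac12B\log2$. Moreover $\sum_lED_l^2\le\frac{16}3E(\sum_iF_i)^2$. Apply the Cauchy–Schwarz inequality and use $\frac83\log2<2$. □

The remaining lemmas concern the auxiliary scheme.

**Lemma 6** *i) The function $m$ is nondecreasing, and $-\log\pi$ is submodular.*

*ii) $E\|X-M(n)\|^2\le p^2/n$ for $n\ge1$, and $E\big(\sum_i(X_i-M_i(n))\big)^2\le p^2/(2n+2)$ for $n\ge0$.*

*iii) For $0\le n\le n'\le\infty$,*

$$0\le E_J\big[(M_i(n')-M_i(n))(M_j(n')-M_j(n))\big]\le c_{ij}.$$

*Proof.* i) For $w\in\{0,1\}^{l-1}$ and $q=m_{J_l}(w)$, Bayes' formula gives

$$m_i(w,1)-m_i(w,0)=\frac{\operatorname{cov}(X_i,X_{J_l}\mid J,\omega_{<l}=w)}{q(1-q)}.\tag{4}$$

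This is nonnegative by Lemma 3. Similarly, $\pi(w,1,1)\pi(w,0,0)-\pi(w,1,0)\pi(w,0,1)$ is $\pi(w)^2$ times a posterior covariance, so it is nonnegative. The same computations apply at any positions of the word. Since $\pi>0$, the pairwise inequalities imply submodularity.

ii) Given $X$, the estimate $(p/n)\sum_{l\le n}\omega_l1\{J_l=i\}$ of $X_i$ is unbiased, with variance at most $p/n$. The estimate $(p/n)\sum_{l\le n}\omega_l$ of $\sum_iX_i$ is unbiased, with variance at most $p^2/(4n)$. Conditional expectations do at least as well. For $n=0$, use $\operatorname{var}(\sum_iX_i)\le p^2/16$.

iii) Given $\mathcal F_n$, the vector $M(n')$ is a nonincreasing function of independent uniforms, so it is associated. This gives the lower bound. The three quantities corresponding to $[0,n]$, $[n,n']$ and $[n',\infty]$ add up to $c_{ij}$, which gives the upper bound. □

For an $n$-family and a horizon $n'\ge n\ge1$, define the *cost* of $f$ by

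$$\kappa(f)=-E\log\pi(\omega^f_{\le n'})-\sum_{l=n}^{n'-1}E\,H\big(M^f_{J_{l+1}}(l)\big),$$

where $H(q)=-q\log q-(1-q)\log(1-q)$.

**Lemma 7** *For nonconstant nondecreasing Boolean functions $f$ and $g$:*

*i) $\kappa(f\vee g)+\kappa(f\wedge g)\le\kappa(f)+\kappa(g)$, and $\kappa(x_a)\le n$;*

*ii) $\kappa(f)\ge\dfrac2p\displaystyle\sum_{l=n}^{n'-1}E\|M^f(l)-m(\omega^f_{\le l})\|^2\ge0$;*

*iii) with $\Phi(w)=\overline{m(w)}-\bar w$, we have $|E\Phi(\omega^f_{\le n'})|\le\sqrt{\kappa(f)/(2n')}$.*

*Proof.* The first claim of i) follows from Lemma 6 i) and the identity $H(q\vee q')+H(q\wedge q')=H(q)+H(q')$.

Factor $\pi$ into successive conditional probabilities and use (3). This gives

$$\kappa(f)=-E\log\pi(\omega^f_{\le n})+\sum_{l=n}^{n'-1}E\,\mathrm{kl}\big(M^f_{J_{l+1}}(l),\,m_{J_{l+1}}(\omega^f_{\le l})\big),$$

where $\mathrm{kl}$ is the relative entropy between Bernoulli laws. For $f=x_a$, the sum vanishes and the first term is at most $n\log2$. Pinsker's inequality gives ii), because $J_{l+1}$ is uniform and independent of $M^f(l)$ and $m(\omega^f_{\le l})$.

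By (3), the entropy of $\omega^f_{\le n'}$ given $J$ is at least the sum in the definition of $\kappa$. Hence the relative entropy of the law of $(J,\omega^f_{\le n'})$ with respect to that of $(J,\omega_{\le n'})$ is at most $\kappa(f)$.

Given $X$, the $\omega_l$ are i.i.d. with mean $\bar X$. Jensen's and Hoeffding's inequalities give $Ee^{u\Phi(\omega_{\le n'})}\le e^{u^2/(8n')}$ for all real $u$. The variational inequality for relative entropy yields

$$uE\Phi(\omega^f_{\le n'})\le\kappa(f)+u^2/(8n').$$

Optimizing in $u$ proves iii). □

The next lemma glues exponentially many copies together at polynomial cost.

**Lemma 8** *Consider an $n$-family made of $k\ge2$ copies called gates, with variables $x_1,\dots,x_k$, and $2^k$ copies called leaves, with variables $y_S$, $S\subset\{1,\dots,k\}$. For each $1\le r<k$ there is a nonconstant nondecreasing $f_r$ such that $\kappa(f_r)\le4k^2n$ and*

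$$f_r(x,y)=y_{\{a:\,x_a=1\}}\quad\text{whenever }\textstyle\sum_ax_a=r .$$

*Proof.* Let $T_r=1\{\sum_ax_a\ge r\}$. Sorting turns $(x_1,\dots,x_k)$ into $(T_1,\dots,T_k)$ by steps $(f,g)\mapsto(f\vee g,f\wedge g)$. Lemma 7 i) therefore gives $\sum_r\kappa(T_r)\le kn$.

Fix $r$. Let $g(x,y)$ be Boolean, nondecreasing in $y$ and arbitrary in $x$. Then

$$[g]=T_{r+1}\vee(T_r\wedge g)$$

is nonconstant and nondecreasing in all variables. The map $g\mapsto[g]$ preserves $\vee$ and $\wedge$. Thus $\lambda(g)=\kappa([g])$ is submodular and nonnegative. In particular $\lambda$, like $\kappa$, is subadditive for both operations.

If $g$ is nonconstant and nondecreasing, then $\lambda(g)\le kn+\kappa(g)$. On the set $\sum_ax_a=r$, the negation $\neg x_a$ equals $1\{\sum_{b\ne a}x_b\ge r\}$, whose cost is at most $kn$ by sorting. So $\lambda(x_a)$, $\lambda(\neg x_a)$ and $\lambda(y_S)$ are all at most $2kn$.

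An *address function of depth $j$* outputs the leaf selected by $(x_1,\dots,x_j)$, with different addresses selecting different leaves. The leaves are exchangeable, so all such functions have the same value $\lambda_j$ of $\lambda$. An address function of depth $j\ge1$ can be written in two ways,

$$(x_j\wedge A')\vee(\neg x_j\wedge A'')=(\neg x_j\vee A')\wedge(x_j\vee A''),$$

where $A',A''$ have depth $j-1$. Apply subadditivity to both expressions, and replace $A''$ by $A'$ using exchangeability. We obtain

$$\begin{aligned}2\lambda_j&\le\lambda(x_j\wedge A')+\lambda(x_j\vee A')+\lambda(\neg x_j\wedge A')+\lambda(\neg x_j\vee A')\\&\le2\lambda_{j-1}+4kn.\end{aligned}$$

Hence $\lambda_k\le2k(k+1)n\le4k^2n$. Take $f_r=[A]$, where $A(x,y)=y_{\{a:\,x_a=1\}}$. □

**Lemma 9** *Let $N=\lfloor tp\rfloor\ge n\ge1$. Two copies in an $n$-family satisfy*

$$p^{-1}E\|X^1-X^2\|_1\le2\sqrt{v(t)}+4\sqrt{n/N}.$$

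*Proof.* Put

$$d_l=p^{-1}E\|M^1(l)-M^2(l)\|_1,\qquad \rho_l=l^{-1}\sum_{s\le l}\Pr(\omega^1_s\ne\omega^2_s).$$

For $l\ge n$ we have $\Pr(\omega^1_{l+1}\ne\omega^2_{l+1})=d_l$. Let $w^+$ and $w^-$ be the maximum and the minimum of $\omega^1_{\le l}$ and $\omega^2_{\le l}$. Monotonicity of $m$, and Lemma 7 with $n'=l$, give

$$d_l\le E\big[\overline{m(w^+)}-\overline{m(w^-)}\big]=\rho_l+E\Phi(w^+)-E\Phi(w^-)\le\rho_l+\sqrt{2n/l}.$$

Consequently

$$\rho_{l+1}-\rho_l=\frac{d_l-\rho_l}{l+1}\le2\sqrt{2n}\,\big(l^{-1/2}-(l+1)^{-1/2}\big).$$

Both $d_l$ and $\rho_l$ tend to $p^{-1}E\|X^1-X^2\|_1$. This limit is therefore at most $\rho_N+3\sqrt{n/N}$. Finally, $d_l\le2\sqrt{v(t)}$ for $l\le N$, so $\rho_N\le n/N+2\sqrt{v(t)}$. □

## 4. Main Results

### 4.1 Estimation of $P$ and of $\nabla f_p/f_p$

Restrict the positive part of $\hat f_n$ to $[-L,L]^L$. If its integral exceeds one, normalize it. Otherwise put the missing mass at the origin. Call the resulting law $\hat\nu_n$.

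Concatenate independent blocks of law $\hat\nu_n$, and shift the sequence by a uniform element of $\{0,\dots,L-1\}$. The stationary law $\hat P_n$ obtained in this way is our estimate of $P$.

Let $\hat g_{p,u}$ be the density of $(\hat P_n)_p*\mathcal N(0,uI)$. For $a>0$ and a standard Gaussian vector $G$, define

$$\hat s_{p,a}(x)=\frac1a\int_a^{2a}E_G\big[\nabla\log\hat g_{p,u}(x+\sqrt u\,G)\big]\,du.$$

### 4.2 Main Results

Call a random vector *$(\eta,D)$-sparse* if, for each $i$, at most $D$ indices $j$ satisfy $c_{ij}\ge\eta$. Nothing is assumed about the sum of the smaller covariances.

**Proposition 10** *Let $0<\delta<1$, $\eta=\delta^4/64$ and $D\ge1$. There is $t=t(\delta,D)\in(0,1)$ such that $v(t)\le\delta$ for every $p$ and every $(\eta,D)$-sparse MTP₂ vector in $[1/4,3/4]^p$.*

**Theorem 11** *For every $\delta>0$ there is $\eta>0$, and for every $D\ge1$ there is then $\tau=\tau(\delta,D)>0$, with the following property. For any $p$, every $(\eta,D)$-sparse MTP₂ vector $X\in[0,1]^p$ can be realized together with independent random vectors $\xi_1,\dots,\xi_p$ so that*

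$$\frac1p\sum_{i=1}^pE\big|X_i-\psi_i(\xi_j:\ c_{ij}\ge\tau)\big|\le\delta$$

*for some nondecreasing functions $\psi_i$ with values in $[0,1]$.*

**Theorem 12** *Under (A1)–(A3), the following statements are equivalent:*

*a) $c_j\to0$ as $j\to\infty$;*

*b) $E\,\bar d(\hat P_n,P)\to0$ as $n\to\infty$;*

*c) the process $(X_i)$ is Bernoulli.*

*Moreover, let $\gamma_j\to0$ be any sequence. The convergence in b) is uniform over every class of processes satisfying (A1) on which $c_j\le\gamma_j$ for $j\ge1$ and $X_0^2$ is uniformly integrable.*

**Corollary 13** *Under (A1)–(A4), for every $a>0$,*

$$\sup_{p\ge1}\frac1p\int\Big\|\hat s_{p,a}-\frac{\nabla f_p}{f_p}\Big\|^2f_p\,dx\le\frac{2\,\bar d(\hat P_n,P)^2}{a^2}+4\Lambda^2a .$$

*If $c_j\to0$, the left side tends to zero in probability when $a=a_n\to0$ slowly enough. One sequence $a_n$ serves for any class as in Theorem 12 with a common $\Lambda$.*

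### 4.3 Special Case of the Main Result

Consider the Gaussian process with spectral density $|1-e^{iu}|^{-2\alpha}$ with respect to $du/2\pi$, where $0<\alpha<1/2$. We have

$$(1-\cos u)^\alpha=1-\sum_{k\ge1}a_k\cos^ku,\qquad a_k>0,\quad\sum_ka_k=1.$$

So the covariance is a multiple of the Green function of a transient random walk. On a finite set, this Green function has inverse $I-\Pi$, where $\Pi\ge0$ is the kernel of the next visit to the set. The process is therefore MTP₂. The spectral density is at least $4^{-\alpha}$, so (A4) holds with $\Lambda=4^\alpha$.

Here $c_j$ is of order $j^{2\alpha-1}$, and the covariances are not summable. With exponential noise, we may take $L=\lfloor\sqrt{\log n}\rfloor$ and $h=1/L$. The same estimate $\hat P_n$ is consistent for every square integrable nondecreasing transformation of this process.

Total positivity cannot be replaced by association in Theorem 12. The Riesz product $\prod_{k\ge1}(1+k^{-1/2}\cos4^ku)$ is a singular measure whose Fourier coefficients are nonnegative and tend to zero (Zygmund, 1959, Chapter V). The Gaussian process with this spectral measure is associated (Pitt, 1982) and satisfies a). It has zero entropy (de la Rue, 1993), so c) fails.

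## 5. Proof of Main Results

### 5.1 Proof of Proposition 10

The idea is as follows. Independent gates scatter weakly correlated coordinates among many independent leaves. By Lemma 8, the glued vector is still predictable from few observations. By Lemma 5, few observations cannot carry information about so many leaves. Hence there was little to predict.

Put $\theta=\delta^2/4$, so that $\eta=\theta^2/4$. For $0<s<t\le1/16$, write

$$V=M(\lfloor tp\rfloor),\qquad\Delta=V-M(\lfloor sp\rfloor).$$

Define

$$Z_i=\{z\in[0,1]:\ E_J(V_i-z)_+\ge\theta,\ \ E_J(z-V_i)_+\ge\theta\},$$

$$\Gamma(s,t)=\frac1p\sum_iE\int_{Z_i}1\{z<V_i\}\,\Delta_i\,dz .$$

**First part.** Let $k=\lceil\eta^{-1}\log(1/s)\rceil$ and $w=v(\sqrt t)-v(t)$. We prove that

$$\Gamma(s,t)\le\eta^{-2}w+\sqrt{w\,(v(t)-v(s))}+7k^2\sqrt{D+1}\;t^{1/4}.\tag{5}$$

Put $n=\lfloor tp\rfloor$ and $n'=\lfloor\sqrt t\,p\rfloor$. If $n=0$, then $\Delta=0$ and (5) is trivial. Otherwise $n'-n\ge\sqrt t\,p/4$, so $n/(n'-n)\le4\sqrt t$.

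Take the $n$-family of Lemma 8. By Lemma 7 ii) and the Cauchy–Schwarz inequality, there is a deterministic $l\in[n,n')$ with

$$\sum_{r=1}^{k-1}\frac1pE\|M^{f_r}(l)-m(\omega^{f_r}_{\le l})\|_1\le k\sqrt{\frac{2k^2n}{n'-n}}\le3k^2t^{1/4}.\tag{6}$$

Put $V'=M(l)$. Then $p^{-1}E\|V'-V\|^2\le w$.

Let $z$ be uniform on $[0,1]$ and independent of everything else. Let $\mathcal H$ be generated by $J$, $z$ and the shared uniforms. Given $\mathcal H$, the copies are i.i.d.; symbols without a superscript refer to a generic copy. Define an $\mathcal H$-measurable set of indices, and an address for each index, by

$$\mathcal I=\{i:\ z\in Z_i,\ \ E[\,|V'_i-V_i|\mid\mathcal H]\le\eta\},\qquad S_i=\{a\le k:\ z<M^a_i(l)\}.$$

The addresses depend only on $\mathcal H$ and on the gates. Put

$$b_i=1\{z<M_i^{S_i}(l)\},\qquad\Theta=\frac1pE\sum_{i\in\mathcal I}b_i\,\Delta_i^{S_i}.$$

*Lower bound for $\Theta$.* Conditioning on $\mathcal H$ and on the gates gives

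$$\Theta=\frac1pE\sum_{i\in\mathcal I}1\{z<V'_i\}\Delta_i.$$

The second condition in the definition of $\mathcal I$ fails with probability at most $\eta^{-2}E(V'_i-V_i)^2$. Since $z$ is uniform, replacing $V'_i$ by $V_i$ in the indicator costs at most $E[|V'_i-V_i||\Delta_i|]$. Therefore

$$\Theta\ge\Gamma(s,t)-\eta^{-2}w-\sqrt{w\,(v(t)-v(s))}.\tag{7}$$

*Separation of the addresses.* Let $i,j\in\mathcal I$ with $c_{ij}<\eta$. Given $\mathcal H$, the law of $V$ depends only on $J$ and is associated. Lemmas 3 ii) and 6 iii) give

$$\begin{aligned}\Pr(V'_j<z<V'_i\mid\mathcal H)&\ge E[(V'_i-z)_+(z-V'_j)_+\mid\mathcal H]\\&\ge E[(V_i-z)_+(z-V_j)_+\mid\mathcal H]-2\eta\\&\ge\theta^2-c_{ij}-2\eta\ \ge\ \eta .\end{aligned}$$

The gates are conditionally independent, so

$$\Pr(S_i=S_j\mid\mathcal H)\le e^{-\eta k}\le s.\tag{8}$$

Also, for $i\in\mathcal I$, each of the events $V'_i>z$ and $V'_i<z$ has conditional probability at least $\theta-\eta\ge\eta$. Thus $|S_i|\in\{0,k\}$ with conditional probability at most $2s$.

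Given $\mathcal H$ and the gates, the vectors $\Delta^S$ are independent and centred. Their covariances $E_J\Delta_i\Delta_j$ lie in $[0,1]$, and $\sum_{i,j}E\Delta_i\Delta_j\le p/s$, by Lemma 6. At most $Dp$ pairs have $c_{ij}\ge\eta$. Applying (8) to the other pairs, we get

$$E\Big(\sum_{i\in\mathcal I}\Delta_i^{S_i}\Big)^2=E\sum_{i,j\in\mathcal I}1\{S_i=S_j\}\,E_J\Delta_i\Delta_j\le(D+1)p.\tag{9}$$

*Upper bound for $\Theta$.* If $|S_i|=r$ with $1\le r<k$, then $b_i=1\{z<M_i^{f_r}(l)\}$ by Lemma 8. In this case set $\hat b_i=1\{z<m_i(\omega^{f_r}_{\le l})\}$, and otherwise set $\hat b_i=0$. By (6),

$$\frac1p\sum_i\Pr(i\in\mathcal I,\ \hat b_i\ne b_i)\le3k^2t^{1/4}+2s.\tag{10}$$

Let $\mathcal G$ be generated by $\mathcal H$, the gates, and the private uniforms of the leaves up to time $\lfloor sp\rfloor$. Let $\zeta=(\omega^{f_r}_{\le l})_{1\le r<k}$, which consists of at most $k\sqrt t\,p$ bits. Each $\hat b_i$ is determined by $\mathcal G$ and $\zeta$.

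Given $\mathcal G$, list the bits of the leaves at times in $(\lfloor sp\rfloor,n]$, one leaf after another. This sequence satisfies the hypothesis of Lemma 5, and the $\Delta_i^{S_i}$ are centred nondecreasing functions of it. That lemma, Jensen's inequality and (9) give

$$\frac1pE\sum_{i\in\mathcal I}\hat b_i\Delta_i^{S_i}\le\frac1pE\sum_{i\in\mathcal I}\big|E[\Delta_i^{S_i}\mid\mathcal G,\zeta]\big|\le\sqrt{2k(D+1)}\;t^{1/4}.$$

With (10), this yields $\Theta\le7k^2\sqrt{D+1}\,t^{1/4}$. Together with (7), it proves (5).

**Second part.** Let $0<s_0<\dots<s_q\le1/16$ with $s_0p<1$. We prove that

$$v(s_q)\le\sum_{j=1}^q\Gamma(s_{j-1},s_j)+\sqrt\theta.\tag{11}$$

Fix $i$ and $J$. In this part, write $V_j=M_i(\lfloor s_jp\rfloor)$ and $\Delta_j=V_j-V_{j-1}$. The martingale property gives

$$E_J\Delta_j^2=\int_{\mathbb R}E_J[1\{z<V_j\}\Delta_j]\,dz.$$

The integrand equals $E_J[(1\{z<V_j\}-1\{z<V_{j-1}\})\Delta_j]$. It is thus nonnegative, and it vanishes outside $[1/4,3/4]$. We bound the contribution of the levels $z$ omitted from $\Gamma$.

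Put $u_j(z)=E_J(V_j-z)_+$. The set $\{u_j<\theta\}$ is a half-line $(\beta_j,\infty)$. With $\varphi_j(x)=(x-\beta_j)_+$, its contribution is

$$E_J[(\varphi_j(V_j)-\varphi_j(V_{j-1}))\Delta_j].$$

Since $\varphi_j$ is convex and nonnegative,

$$E_J(\varphi_j(V_j)-\varphi_j(V_{j-1}))^2\le E_J\big[\varphi_j(V_j)^2-\varphi_j(V_{j-1})^2\big]=2\int_{\{u_j<\theta\}}(u_j-u_{j-1})\,dz.$$

For fixed $z$, the sequence $u_j(z)$ is nondecreasing. The sum of its increments over the indices with $u_j(z)<\theta$ is therefore at most $\theta$. The increments vanish outside $[1/4,3/4]$, so the right sides above add up to at most $\theta$.

Since $\sum_jE_J\Delta_j^2\le1/16$, the Cauchy–Schwarz inequality bounds the total contribution of these half-lines by $\sqrt\theta/4$. The levels with $E_J(z-V_j)_+<\theta$ are treated symmetrically. Averaging over $i$ and $J$ gives (11).

**Third part.** Choose an integer $R$ with $\eta^{-2}/R+R^{-1/2}\le\delta/4$. For $t_0\le1/16$, put $t_j=t_0^{2^j}$, so that $\sqrt{t_j}=t_{j-1}$. There is $j_0\in\{1,\dots,R\}$ such that

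$$\sum_{j\in\{j_0,j_0+R,\dots\}}\big(v(t_{j-1})-v(t_j)\big)\le1/R.$$

Apply (5) to the pairs $(s,t)=(t_{j+R},t_j)$ for these $j$. By (11) and the Cauchy–Schwarz inequality,

$$v(t_R)\le v(t_{j_0})\le\frac\delta2+\frac\delta4+7\sqrt{D+1}\sum_{j\ge1}\Big(1+\frac{2^R}\eta\log\frac1{t_j}\Big)^2t_j^{1/4}.$$

The last sum tends to zero as $t_0\to0$. Choose $t_0$, depending only on $\delta$ and $D$, so that the last term is at most $\delta/4$. Then $t=t_R$ has the required property. □

### 5.2 Proof of Theorem 11

After an affine change, we may suppose that $X\in[1/4,3/4]^p$. It suffices to obtain the bound $8\delta$ for $0<\delta<1$. Proposition 10, applied with $\delta^2$, provides $\eta$ and $t$ with $v(t)\le\delta^2$. Use the realization (2), and put

$$N=\lfloor tp\rfloor,\qquad n=\lfloor\delta^2N\rfloor,\qquad N'=\lceil p/\delta^2\rceil,$$

$$F=E[X\mid J,U_{n+1},\dots,U_{N'}].$$

Lemma 9 and Jensen's inequality give

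$$p^{-1}E\big\|X-E[X\mid J,(U_l)_{l>n}]\big\|_1\le6\delta.$$

This is trivially true when $n=0$. Also $F=E[M(N')\mid J,(U_l)_{l>n}]$, and $p^{-1}E\|X-M(N')\|_1\le\delta$ by Lemma 6 ii). Hence

$$p^{-1}E\|X-F\|_1\le7\delta.\tag{12}$$

For fixed $J$, the function $F_i$ is nonincreasing in the uniforms. Let $I_{il}$ be the quantity of Lemma 4 for $F_i$ and $U_l$. Setting $U_l=0$ forces $\omega_l=1$, and setting $U_l=1$ forces $\omega_l=0$. By (4) and Lemma 6 iii),

$$I_{il}=E_J[m_i(\omega_{<l},1)-m_i(\omega_{<l},0)]\le6E_J\operatorname{cov}(X_i,X_{J_l}\mid\mathcal F_{l-1})\le6c_{iJ_l}.$$

The posterior law at time $l-1$ does not depend on $J_l$. Lemma 6 ii) therefore gives $p^{-1}\sum_iEI_{il}\le3/l$. Since $n+1\ge\delta^2tp/2$ and $N'\le2p/\delta^2$,

$$\frac1p\sum_i\sum_{l=n+1}^{N'}EI_{il}\le C:=3+3\log\frac4{\delta^4t}.$$

Define

$$\tilde X_i=E[F_i\mid J,\ (U_l:\ n<l\le N',\ c_{iJ_l}\ge\tau)].$$

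Lemma 4 gives

$$p^{-1}E\|F-\tilde X\|^2\le C\big(1/r+3^r\sqrt{6\tau}\big).$$

Choose $r$, and then $\tau$, so that the right side is at most $\delta^2$. By (12), $p^{-1}E\|X-\tilde X\|_1\le8\delta$.

For almost every $J$, the conditional law of $X$ is the prescribed one. Fix such a $J$ for which the conditional error is at most $8\delta$. The vectors

$$\xi_j=(1-U_l:\ n<l\le N',\ J_l=j)$$

are independent, and $\tilde X_i$ is a nondecreasing function of those with $c_{ij}\ge\tau$. □

### 5.3 Proof of Theorem 12

**First part: block independence.** Assume that $c_j\le\gamma_j\to0$. All bounds in the first two parts are uniform over a class as in the statement. We show that

$$B_L:=\sup_{q\ge1}d\big(P_{qL},P_L^{\otimes q}\big)\to0\quad\text{as }L\to\infty.\tag{13}$$

Given $\delta>0$, choose $A\ge1$ such that clipping $X_0$ to $[-A,A]$ changes it by at most $\delta$ in $L^2$. The clipped process, rescaled to $[0,1]$, is MTP₂. Its covariances are at most $\gamma_j$ by Lemma 3 ii). For every $\eta>0$, its finite subvectors are $(\eta,D)$-sparse with $D=1+2\#\{j\ge1:\gamma_j\ge\eta\}$.

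Apply Theorem 11 with accuracy $\delta^2/(4A^2)$, and choose $R$ with $\gamma_j<\tau$ for $j>R$. For every $p$, we obtain a $2R$-dependent vector in $[-A,A]^p$ whose law is within $2\delta$ of $P_p$ in the distance $d$.

Take $p=qL$ with $L>2R$, and replace the last $2R$ coordinates of each block by zero. The resulting law is a product $\nu=\nu_1\otimes\dots\otimes\nu_q$, and

$$d(P_{qL},\nu)\le2\delta+A\sqrt{2R/L}.$$

Restricting a coupling to the blocks shows that

$$d(P_L^{\otimes q},\nu)^2\le\frac1q\sum_bd(P_L,\nu_b)^2\le d(P_{qL},\nu)^2.$$

Thus $B_L\le4\delta+2A\sqrt{2R/L}$, which proves (13).

**Second part: a) implies b).** Let $\mu_n$ be the empirical law of the $N$ unobserved blocks of $X$ corresponding to (1). Let $\mu_n'$ be the empirical law of $N$ independent blocks of law $P_L$. By the definition of $B_L$, they can be coupled so that $E\,d(\mu_n,\mu_n')\le B_L$.

Round each coordinate to a fixed grid of $g$ points, with $L^2$ error at most $\delta$. After rounding, the expected total variation distance between $\mu'_n$ and $P_L$ is at most $\sqrt{g^L/N}$. This tends to zero because $L=o(\log n)$. Since $\delta$ is arbitrary,

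$$E\,d(\mu_n,P_L)\to0.\tag{14}$$

Let $\nu_n$ be the law of $x+h\kappa$, where $x\sim\mu_n$ and $\kappa$ is an independent vector of i.i.d. coordinates with density $K$. Then $d(\nu_n,\mu_n)=O(h)$.

Let $\nu_n'$ be obtained from $\nu_n$ by moving the mass outside $\mathcal C=[-L,L]^L$ to the origin. Under the mean measure $E\nu_n$, the complement of $\mathcal C$ has mass $O(1/L)$, and $\|x\|^2/L$ is uniformly integrable. Hence $E\,d(\nu_n',\nu_n)\to0$.

Given the process $X$, the summands of (1) are independent, and the mean of $\hat f_n$ is the density $f_n^0$ of $\nu_n$. By the Cauchy–Schwarz inequality and (A3),

$$E\int_{\mathcal C}|\hat f_n-f_n^0|\le\Big(\frac{(2L\|W_h\|_{L^2}^2)^L}N\Big)^{1/2}\le n^{-1/2+o(1)}.$$

The total variation distance between $\hat\nu_n$ and $\nu'_n$ is at most $2\int_{\mathcal C}|\hat f_n-f_n^0|$. For laws on $\mathcal C$, $d^2$ is at most $4L^2$ times the total variation distance. With (14), we conclude that $E\,d(\hat\nu_n,P_L)\to0$.

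Finally,

$$\bar d(\hat P_n,P)\le d(\hat\nu_n,P_L)+B_L.\tag{15}$$

Indeed, the right side bounds the distance between $\hat\nu_n^{\otimes(q+p)}$ and $P_{(q+p)L}$. In an optimal coupling of these laws, read a window of length $p$ whose first index is uniform on $\{1,\dots,qL\}$. The two windows have laws $(\hat P_n)_p$ and $P_p$. Their cost per coordinate is at most $(q+p)/q$ times that of the coupling. Letting $q\to\infty$ proves (15), and hence b) with the stated uniformity.

**Third part: b) implies a).** For any $\delta>0$, b) provides a realization $\hat P$ of the estimate, with some block length $L$, whose covariances satisfy

$$|\hat c_j-c_j|\le\delta\quad\text{for all }j.$$

Here we use $|\hat c_j-c_j|\le\bar d\,(2\sqrt{c_0}+\bar d)$ with $\bar d=\bar d(\hat P,P)$. This follows from the Cauchy–Schwarz inequality, averaged over a long coupled window.

For $j\ge L$, the sequence $\hat c_j$ is $L$-periodic with mean zero. Since $\delta$ is arbitrary, the Cesàro means of $c_j$ tend to zero. As $c_j\ge0$, the same holds along each residue class modulo $L$. Periodicity now gives $|\hat c_j|\le\delta$ for $j\ge L$. Thus $c_j\le2\delta$ for $j\ge L$.

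**Fourth part: a) is equivalent to c).** A Bernoulli shift is mixing in the ergodic sense, so c) implies a).

For the converse we use two classical results.

1. A finite-valued stationary process satisfying (13), which is called almost block independence, is Bernoulli (Shields, 1979).
2. A system generated by an increasing sequence of Bernoulli factors is Bernoulli, possibly with infinite entropy (Ornstein, 1974).

Let $Q$ be nondecreasing and finite-valued. The process $(Q(X_i))$ is MTP₂. Approximate $Q$ in $L^2(P_1)$ by Lipschitz functions. Lemma 3 ii) and a) then show that the covariances of this process tend to zero. By the first part it satisfies (13), so it is Bernoulli. Taking successively finer maps $Q$ that generate the Borel σ-field proves c). □

### 5.4 Proof of Corollary 13

Fix the data and $p$. Let $X\sim P_p$ and $X^u=X+\sqrt u\,G$, and let $g_u$ be the density of $X^u$. The relative de Bruijn identity (Verdú, 2010), valid for laws with finite second moments, gives

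$$\int_a^\infty E\|\nabla\log g_u(X^u)-\nabla\log\hat g_{p,u}(X^u)\|^2du=2\,\mathrm{KL}(g_a\,\|\,\hat g_{p,a}).$$

By convexity of relative entropy along an optimal coupling, the right side is at most $p\,\bar d(\hat P_n,P)^2/a$.

Put $s=\nabla f_p/f_p$. Differentiating the convolution gives $\nabla\log g_u(X^u)=E[s(X)\mid X^u]$. Therefore

$$E\|s(X)-\nabla\log g_u(X^u)\|^2\le E\|s(X)-s(X^u)\|^2\le\Lambda^2up.$$

Average over $u\in[a,2a]$ and apply Jensen's inequality to obtain the stated bound. For consistency, let $r_n\to0$ be positive upper bounds for $E\,\bar d(\hat P_n,P)$, given by Theorem 12, and take $a_n=\sqrt{r_n}$. □

## 6. Conclusion

For a stationary totally positive process of finite variance, the condition $c_j\to0$ characterizes the Bernoulli property. It also characterizes the recovery of the whole law by the deconvolution kernel estimate. Under (A4), it yields the gradients of all the log-densities.

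Our dependence assumption is stronger than association, and our losses are averages per coordinate rather than pointwise errors. The convergence is uniform under any prescribed covariance decay and uniform integrability of $X_0^2$, but we have not determined its optimal rate. We also do not know whether ergodicity alone forces $c_j\to0$ for an MTP₂ sequence.
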